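# GENERIC EQUIVALENCE OF CALMNESS AND TWO-SIDED EXACT PENALIZATION FOR CONSTRAINED VECTOR SET-VALUED OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we strengthen the equivalence between calmness and exact penalization in vector set-valued optimization. Given a local lower bound, calmness at a solution is known to mean that this one solution survives penalization. We show that, if the decision space is separable and the value of the solution avoids an exceptional set, the same condition gives two-sided exactness: on a small ball, the constrained and the penalized problems have the same solutions with nearby values. The threshold for the penalty parameter does not increase. The exceptional set is meagre modulo the penalty direction. For $\ell$ objectives and definable data its dimension is at most $\ell-2$, and outside a set of this size nearby infeasible local solutions and stationary points are excluded too. For $\ell\ge2$ both size bounds are sharp, even for convex problems. For $\ell\ge2$ we also show that every problem definable in a given o-minimal structure has one such exceptional set for two-sided exactness, common to all penalty functions, if and only if the structure is polynomially bounded.

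**Key words:** *vector set-valued optimization, calmness, exact penalization, Baire category, o-minimal structure*

**Mathematics Subject Classification:** *90C29, 90C46, 03C64*

## 1 Introduction

An exact penalty function should keep the solutions of a constrained problem and create no new ones. In scalar optimization the first requirement is characterized by calmness (Clarke [7], Burke [4]). Formulas for the least penalty parameter are given in [9, 12]. For global minimizers, the second requirement then follows by increasing the parameter (see, e.g., [15]). Infeasible local minimizers and stationary points are usually excluded by constraint qualifications or descent conditions (see, e.g., [1, 8, 9]).

The characterization by calmness was carried over to vector problems in [14, 20], and to vector set-valued problems with a general penalty function $\sigma$ by Huang [13]. Huang's local result [13, Theorem 3.1] preserves one solution pair. The global result [13, Theorem 4.2] preserves a whole front, but needs calmness to be uniform along it. Neither prevents the penalty problem from having infeasible solutions, and in the vector case these may exist for every parameter (Example 4.3). Ye [19] obtained equality of the solution sets from Lipschitz continuity and an error bound; see also [6]. These hypotheses are much stronger than calmness.

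The purpose of this paper is to show that calmness at a single pair generically gives both requirements on a whole piece of the front. Our main result, Theorem 3.2, adds this two-sided property to Huang's equivalence, with the same threshold. It applies when the decision space is separable and the value of the pair lies outside an exceptional set. Modulo the penalty direction, this set is

- meagre, for arbitrary data;
- of dimension at most $\ell-2$, for definable data with $\ell$ objectives;
- contained in one such set for all $\sigma$, if the structure is polynomially bounded.

For definable data, Theorem 3.5 also treats local solutions and stationary points. Thus, in a semialgebraic problem with two objectives and a semialgebraic penalty, only finitely many solution values are exceptional. No constraint qualification is assumed and, in contrast to [3], the problem is not perturbed. The exceptional set cannot be dropped, and it may contain a front of dimension less than $\ell-1$ entirely. Theorem 4.2 gives a criterion with no exceptional set, in terms of a stronger calmness condition.

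Our tools are classical. We use the scalarization of Pascoletti and Serafini [18], the category argument behind the uniform boundedness principle, and Miller's results on growth in o-minimal structures [16, 17]. We also differentiate along definable arcs, as is customary in proofs of nonsmooth Sard theorems (cf. [2]).

Section 2 fixes the setting. Sections 3 and 4 contain the local and the global results, respectively. Section 5 shows that the estimates of the exceptional set are sharp.

## 2 Problems, Definitions and Notations

In this section, we recall the problems of [13] and define the properties to be compared.

Let $X,Y,Z$ be normed spaces and $\emptyset\ne X_1\subset X$. Let $C\subsetneq Y$ and $D\subset Z$ be closed convex cones, and let $e\in\operatorname{int}C$. Let $F:X_1\to2^Y$ have nonempty values and graph $\Gamma$, and let $G:X_1\to2^Z$ have nonempty compact values. Consider

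$$\text{(CVSO)}\qquad C\text{-}\min\ F(x)\quad\text{s.t.}\quad x\in X_1,\quad G(x)\cap-D\ne\emptyset .$$

Put $X_z=\{x\in X_1:G(x)\cap(z-D)\neq\emptyset\}$ for $z\in Z$, and assume that the feasible set $X_0$ is nonempty. The function

$$\varphi(x)=d(G(x),-D)=\inf\{\|z\|:x\in X_z\},\qquad x\in X_1,$$

vanishes exactly on $X_0$.

Let $\Sigma$ be the class of nondecreasing, right-continuous functions $\sigma:\mathbb R_+\to\mathbb R_+$ that vanish exactly at $0$. (The value $+\infty$, allowed in [13], only deletes points from the penalty problem.) For $\sigma\in\Sigma$ and $r>0$, put $\psi=\sigma\circ\varphi$ and consider

$$(\sigma\text{-PP}_r)\qquad C\text{-}\min\ F(x)+r\psi(x)e\quad\text{s.t.}\quad x\in X_1 .$$

A *pair* $(x,w)$ of either problem consists of a point $x$ satisfying its constraints and a value $w$ of its objective at $x$. The pair is *efficient* (resp. *weakly efficient*) if no pair has its value in $w-(C\setminus\{0\})$ (resp. $w-\operatorname{int}C$). It is *feasible* if $x\in X_0$. The problem *on* $U\subset X$ is obtained by replacing $X_1$ with $X_1\cap U$. A pair is a *local* (weakly) efficient pair if it is (weakly) efficient on some neighbourhood of $x$.

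The function $\xi(y)=\min\{t:te-y\in C\}$ is sublinear, Lipschitz and $C$-monotone, and $\xi(y+te)=\xi(y)+t$. Moreover, $\xi(y)\le0$ iff $y\in-C$, and $\xi(y)<0$ iff $y\in-\operatorname{int}C$ (see [5]).

Let $C^{*0}=\{\lambda\in Y^*:\lambda\ge0\text{ on }C,\ \lambda(e)=1\}$. Fix $\lambda_0\in C^{*0}$ and put

$$H=\ker\lambda_0,\qquad \pi(y)=y-\lambda_0(y)e .$$

A pair $(x,w)$ lies *over* $O\subset H$ if $\pi(w)\in O$.

**Definition 2.1.** Let $(\bar x,\bar y)$ be a local weakly efficient pair of (CVSO).

(i) (CVSO) is *locally $\sigma$-calm* at $(\bar x,\bar y)$ iff there are $M,\delta>0$ such that

$$\xi(y-\bar y)+M\sigma(\|z\|)\ge0\quad\text{if }0<\|z\|<\delta,\ x\in X_z,\ \|x-\bar x\|<\delta,\ y\in F(x).\tag{2.1}$$

The infimum of such $M$ is denoted by $\kappa(\bar x,\bar y)$, with $\inf\emptyset=+\infty$.

(ii) The *threshold* $\rho(\bar x,\bar y)$ is the infimum of those $r>0$ for which $(\bar x,\bar y)$ is a local weakly efficient pair of $(\sigma\text{-PP}_r)$, that is,

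$$\xi(y-\bar y)+r\psi(x)\ge0\quad\text{for all }(x,y)\in\Gamma\text{ with }x\text{ near }\bar x.\tag{2.2}$$

(iii) The penalty is *two-sidedly exact at $(\bar x,\bar y)$ from $r_0>0$* iff there are arbitrarily small open balls $U\ni\bar x$ with the following property. For some neighbourhood $O$ of $\pi(\bar y)$ in $H$ and all $r\ge r_0$, the problems (CVSO) and $(\sigma\text{-PP}_r)$ on $U$ have the same weakly efficient pairs over $O$ and the same efficient pairs over $O$.

Part (i) is [13, Definition 2.2(i)], with its sequential condition read for large indices. We also use hypothesis (3.1) of [13]: for some $r'>0$ and some neighbourhood $U_0$ of $\bar x$,

$$m:=\inf\{\xi(y)+r'\psi(x):(x,y)\in\Gamma,\ x\in U_0\}>-\infty.\tag{2.3}$$

The next lemma is essentially [13, Theorem 3.1]; for the constants, compare [9, Section 2].

**Lemma 2.2.** *We have $\rho(\bar x,\bar y)<\infty$ iff (CVSO) is locally $\sigma$-calm at $(\bar x,\bar y)$ and (2.3) holds. If $\varphi$ is continuous at $\bar x$, then $\rho(\bar x,\bar y)=\kappa(\bar x,\bar y)$.*

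*Proof.* Inequality (2.2) implies (2.3). It also implies (2.1) with $M=r$, because $\varphi\le\|z\|$ on $X_z$.

Conversely, assume (2.1), with $\delta$ so small that $(\bar x,\bar y)$ is weakly efficient on the $\delta$-ball about $\bar x$. Let $x$ lie in this ball and $y\in F(x)$. If $0<\varphi(x)<\delta$, let $\|z\|\to\varphi(x)$ with $x\in X_z$. Right-continuity gives $\xi(y-\bar y)+M\psi(x)\ge0$, and this also holds if $\varphi(x)=0$. The last assertion follows.

If $\varphi(x)\ge\delta$, $x\in U_0$ and (2.3) holds, then for $r\ge r'$

$$\xi(y-\bar y)+r\psi(x)\ge m-\xi(\bar y)+(r-r')\sigma(\delta).$$

The right side is nonnegative for large $r$. □

Some results need the following assumption.

**Assumption A.** $X=\mathbb R^n$ and $Y=\mathbb R^\ell$ are Euclidean, and $\Gamma$, $C$ and $\varphi$ are definable in an o-minimal structure on the real field.

It holds, for instance, if $Z=\mathbb R^k$ is Euclidean and $F,G,C,D$ are semialgebraic. A structure is *polynomially bounded* if every definable function $\mathbb R\to\mathbb R$ is $O(t^N)$ at $+\infty$ for some $N$. The semialgebraic and the globally subanalytic structures have this property. We use the following facts [10, 11].

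- **(O1)** Sets given by first-order formulas in definable sets are definable. A definable subset of $\mathbb R^k$ has nowhere dense boundary. If it is meagre, it has empty interior and hence dimension less than $k$.
- **(O2)** Definable families of nonempty sets have definable selections. Every point in the closure of a definable set $S$ is the limit at $0$ of a definable arc $(0,1)\to S$. A definable function on $(0,1)$ is piecewise $C^1$ and monotone, with finitely many pieces.
- **(O3)** Every definable set has a finite stratification into definable $C^1$ manifolds satisfying Whitney's condition (a).
- **(O4)** Let $f(u,t)$ be definable in a polynomially bounded structure. Then there is a finite set $Q\subset\mathbb R$ with the following property [16]. If $f(u,\cdot)$ is real-valued for small $t>0$, then either it vanishes for small $t$, or $f(u,t)/t^q$ has a finite nonzero limit as $t\downarrow0$ for some $q\in Q$.
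- **(O5)** An o-minimal structure that is not polynomially bounded defines the exponential function [17].

## 3 Equivalence between Local Calmness and Two-Sided Local Exact Penalization

In this section, we prove the main result. The idea is to define a threshold on every line parallel to $e$, including the lines that carry no solution.

For $U\subset X$ and $u\in H$, put

$$v_U(u)=\inf\{\xi(y-u):y\in F(X_0\cap U)\}.$$

Call $U$ *proper* if $v_U$ is finite somewhere. Then $v_U$ is finite and Lipschitz on $H$. The point $p_U(u)=u+v_U(u)e$ depends continuously on $u$, and it is the only point $p$ of $u+\mathbb Re$ with

$$\inf\{\xi(y-p):y\in F(X_0\cap U)\}=0.\tag{3.1}$$

Let $\rho_U(u)\in[0,+\infty]$ be the infimum of those $r\ge0$ for which

$$\xi(y-p_U(u))+r\psi(x)\ge0\quad\text{for all }(x,y)\in\Gamma\text{ with }x\in U.\tag{3.2}$$

For finite $r\ge0$, the inequality $\rho_U(u)\le r$ is equivalent to (3.2). Hence the sets $\{\rho_U\le r\}$ are closed in $H$.

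Let $(\bar x,\bar y)$ be a local weakly efficient pair of (CVSO), and let $\bar u=\pi(\bar y)$. Then all sufficiently small balls $U\ni\bar x$ are proper, with $p_U(\bar u)=\bar y$. By (2.2),

$$r>\rho(\bar x,\bar y)\ \Longrightarrow\ \rho_U(\bar u)\le r\ \text{ for all sufficiently small balls }U\ni\bar x.\tag{3.3}$$

**Lemma 3.1.** *Let $U$ be proper and $\rho_U(u)<r$. Then (CVSO) and $(\sigma\text{-PP}_r)$ on $U$ have the same weakly efficient pairs over $\{u\}$ and the same efficient pairs over $\{u\}$.*

*Proof.* Put $p=p_U(u)$ and $r_1=\rho_U(u)$. Let $(x,p+te)$ be a weakly efficient pair of either problem on $U$. Then $\xi(y'-p)\ge t$ for all $y'\in F(X_0\cap U)$, so $t\le0$ by (3.1). In both cases $p+te=y+r\psi(x)e$ for some $y\in F(x)$. By (3.2),

$$0\le\xi(y-p)+r_1\psi(x)=t-(r-r_1)\psi(x).$$

Hence $t=0$ and $x\in X_0$.

For $(x',y')\in\Gamma$ with $x'\in U\setminus X_0$, we have

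$$\xi(y'+r\psi(x')e-p)\ge(r-r_1)\psi(x')>0.$$

Thus no infeasible pair of the penalty problem on $U$ has its value in $p-C$. Therefore a feasible pair $(x,p)$ is (weakly) efficient for one problem iff it is so for the other. □

**Theorem 3.2.** *Let $X$ be separable. For each $\sigma\in\Sigma$ there is a set $E_\sigma\subset H$ such that, for every local weakly efficient pair $(\bar x,\bar y)$ of (CVSO) with $\pi(\bar y)\notin E_\sigma$, the following statements are equivalent.*

(i) *(CVSO) is locally $\sigma$-calm at $(\bar x,\bar y)$ and (2.3) holds;*

(ii) *$(\bar x,\bar y)$ is a local weakly efficient pair of $(\sigma\text{-PP}_r)$ for some $r>0$;*

(iii) *the penalty is two-sidedly exact at $(\bar x,\bar y)$ from some $r_0$.*

*In* (iii)*, every $r_0>\rho(\bar x,\bar y)$ can be used, and no $r_0<\rho(\bar x,\bar y)$ can. The sets $E_\sigma$ have the following properties.*

(a) *$E_\sigma$ is meagre in $H$.*

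(b) *If Assumption A holds and $\sigma$ is definable, then $E_\sigma$ is definable and $\dim E_\sigma\le\ell-2$.*

(c) *If Assumption A holds in a polynomially bounded structure, then a single definable set of dimension at most $\ell-2$ contains $E_\sigma$ for all $\sigma\in\Sigma$, definable or not.*

*Proof.* Write $\bar u=\pi(\bar y)$. Call a local weakly efficient pair $(\bar x,\bar y)$ *regular* if, for every real $r>\rho(\bar x,\bar y)$, there are arbitrarily small proper open balls $U\ni\bar x$ such that $\rho_U<r$ on a neighbourhood of $\bar u$. Let $E_\sigma$ consist of the points $\pi(\bar y)$ of all pairs that are not regular.

By Lemma 2.2, (i) and (ii) are equivalent. If (iii) holds, take $U$ so small that $(\bar x,\bar y)$ is weakly efficient for (CVSO) on $U$. This gives (ii) and $\rho(\bar x,\bar y)\le r_0$. If (ii) holds and $\bar u\notin E_\sigma$, then regularity and Lemma 3.1 give (iii) for every $r_0>\rho(\bar x,\bar y)$. It remains to estimate $E_\sigma$.

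(a) Let $\mathcal U$ be the family of proper open balls with rational radii and with centres in a fixed countable dense subset of $X$. The boundary of a closed set is nowhere dense. Hence

$$N=\bigcup_{U\in\mathcal U}\ \bigcup_{0<r_1\in\mathbb Q}\operatorname{bd}\{\rho_U\le r_1\}$$

is meagre in $H$.

Suppose that $\bar u\notin N$ and $r>\rho(\bar x,\bar y)$. Choose a rational $r_1$ with $\rho(\bar x,\bar y)<r_1<r$. By (3.3), there are arbitrarily small $U\in\mathcal U$ containing $\bar x$ with $\bar u\in\{\rho_U\le r_1\}$. Since $\bar u\notin N$, it is an interior point of this set. So the pair is regular, and $E_\sigma\subset N$.

(b) Balls are parametrized by their centres and radii, so regularity is a first-order condition. Thus $E_\sigma$ is definable. Since $\dim H=\ell-1$, the bound follows from (a) and (O1).

(c) For a proper ball $U$, $u\in H$ and $t>0$, put

$$\omega_U(u,t)=\sup\{-\xi(y-p_U(u)):(x,y)\in\Gamma,\ x\in U,\ \varphi(x)\le t\}\in[0,+\infty].$$

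This function does not involve $\sigma$. It is definable jointly in $U,u,t$, nondecreasing in $t$, and lower semicontinuous in $u$. As $\sigma$ is nondecreasing,

$$\rho_U(u)\le r\iff\omega_U(u,t)\le r\sigma(t)\ \text{ for all }t>0.\tag{3.4}$$

Subadditivity of $\xi$ gives

$$\omega_U(u,t)\le\omega_U(\bar u,t)+\xi(p_U(u)-p_U(\bar u)).\tag{3.5}$$

Say that a point $\bar u\in H$ is *$U$-stable* if for every $L>1$ there is $\delta>0$ such that

$$\omega_U(u,t)\le L\,\omega_U(\bar u,t)\quad\text{whenever }\|u-\bar u\|<\delta,\ 0<t<\delta.\tag{3.6}$$

We claim that, for fixed $U$, all points outside a meagre set are $U$-stable. Let $Q$ be the finite set given by (O4) for $\omega_U$, with $0$ added. For $q\in Q$, rational $a\ge0$ and integers $k\ge1$, the set

$$K(q,a,k)=\{u\in H:\omega_U(u,t)\le at^q\text{ for }0<t<1/k\}$$

is closed. Let $\bar u$ lie on the boundary of none of these countably many sets, and let $L>1$.

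If $\omega_U(\bar u,\cdot)\equiv+\infty$, then (3.6) is trivial. Otherwise $\omega_U(\bar u,t)$ is finite for small $t$, and there are $q,a,k$ with

$$\omega_U(\bar u,t)\le at^q\le L\,\omega_U(\bar u,t)\quad\text{for }0<t<1/k.$$

Indeed, if $\omega_U(\bar u,t)$ vanishes for small $t$, take $a=0$. If $\omega_U(\bar u,t)/t^q\to a_0>0$, take a rational $a\in(a_0,La_0)$. Now $\bar u$ belongs to $K(q,a,k)$, hence to its interior, and (3.6) follows. This proves the claim.

Let $E$ consist of the points $\pi(\bar y)$ of those local weakly efficient pairs $(\bar x,\bar y)$ that lack the following property: $\pi(\bar y)$ is $U$-stable for arbitrarily small proper open balls $U\ni\bar x$. The set $E$ is definable and independent of $\sigma$. By the claim, applied to all $U\in\mathcal U$, it is meagre. So $\dim E\le\ell-2$.

Finally, let $\sigma\in\Sigma$, $\bar u=\pi(\bar y)\notin E$ and $\rho(\bar x,\bar y)<r_1<r_2<r$. There are arbitrarily small open balls $U\ni\bar x$ such that $\bar u$ is $U$-stable and $\rho_U(\bar u)\le r_1$. By (3.4) and (3.6) with $L=r_2/r_1$,

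$$\omega_U(u,t)\le r_2\sigma(t)\quad\text{for }\|u-\bar u\|<\delta,\ 0<t<\delta.$$

By (3.5), the same bound holds for all $t\ge\delta$ once $u$ is so close to $\bar u$ that $\xi(p_U(u)-p_U(\bar u))\le(r_2-r_1)\sigma(\delta)$. Hence $\rho_U\le r_2<r$ near $\bar u$. The pair is regular, and $E_\sigma\subset E$. □

**Remark 3.3.** (i) If $\varphi$ is continuous at $\bar x$, then (2.3) can be omitted, and the threshold in (iii) is the calmness modulus $\kappa(\bar x,\bar y)$.

(ii) Under Assumption A, each line $u+\mathbb Re$ contains only finitely many values of local weakly efficient pairs of (CVSO). Otherwise (O2) would give such pairs $(x(h),u+he)$ with $x(\cdot)$ continuous on an open interval, and decreasing $h$ would contradict local weak efficiency. Hence in (b) and (c) the exceptional *values* also form a set of dimension at most $\ell-2$. For two objectives this set is finite.

(iii) The proof of (a) also works with boundaries taken relative to any $T\subset H$, for example the projection of a low-dimensional front. For $\pi(\bar y)\in T$ outside a set meagre in $T$, the equivalence then holds with $O$ a neighbourhood in $T$.

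Theorem 3.2 compares solutions on a ball $U$. For definable data we can also control local solutions with arbitrarily small neighbourhoods of optimality, and stationary points.

For $S\subset\mathbb R^k$ and $a\in S$, let $N_S(a)$ be the closed convex hull of all limits of Fréchet normals to $S$ at points of $S$ tending to $a$. For closed $S$ this is Clarke's normal cone. Call $(x,y)\in\Gamma$ *$r$-stationary* if there are $\lambda\in C^{*0}$ and $x^*\in\mathbb R^n$ with

$$(x^*,-\lambda)\in N_\Gamma(x,y),\qquad(-x^*,-r)\in N_{\operatorname{epi}\psi}(x,\psi(x)).\tag{3.7}$$

If $X_1=\mathbb R^n$, $F$ is a $C^1$ map and $\psi$ is locally Lipschitz, this reads $0\in\nabla(\lambda\circ F)(x)+r\partial\psi(x)$, with Clarke's subdifferential.

Both parts of the next lemma are known (see [10] and [2], respectively). We include the short proofs.

**Lemma 3.4.** *Let $Y=\mathbb R^\ell$.*

(i) *Let $A\subset H\times\mathbb R^k$ be definable, with fibres $A_u$. For $u$ outside a definable set of dimension at most $\ell-2$, $(u,a)\in\operatorname{cl}A$ implies $a\in\operatorname{cl}A_u$.*

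(ii) *If $S$ and $\gamma:(0,1)\to S$ are definable, then $N_S(\gamma(\tau))\perp\gamma'(\tau)$ for all small $\tau$.*

*Proof.* (i) For an open ball $V\subset\mathbb R^k$ with rational centre and radius, put $T_V=\{u:A_u\cap V\ne\emptyset\}$. If the implication fails at $u$, then $u\in\operatorname{cl}T_V\setminus T_V$ for some $V$. So the set of such $u$ is definable and meagre, and (O1) applies.

(ii) Stratify $S$ by (O3). For small $\tau$ the arc is $C^1$ and stays in one stratum $S_0$. A Fréchet normal at a point of $S$ is orthogonal to the stratum through that point. By Whitney's condition (a), limits of such normals at $\gamma(\tau)$ are orthogonal to $S_0$. The same then holds for their closed convex hull. □

**Theorem 3.5.** *Let Assumption A hold and let $\sigma$ be definable. There is a definable set $E'_\sigma\subset H$ with $\dim E'_\sigma\le\ell-2$ and the following property. Let $(\bar x,\bar y)$ be a local weakly efficient pair of (CVSO) that satisfies statement* (i) *of Theorem 3.2, with $\pi(\bar y)\notin E'_\sigma$. Let $r_0>\rho(\bar x,\bar y)$. Then there is $\delta>0$ such that, whenever*

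$$r\ge r_0,\quad(x,y)\in\Gamma,\quad w=y+r\psi(x)e,\quad\|x-\bar x\|<\delta,\quad\|w-\bar y\|<\delta,$$

*the following statements hold.*

(i) *If $(x,y)$ is $r$-stationary, then $x\in X_0$;*

(ii) *$(x,w)$ is a local (weakly) efficient pair of $(\sigma\text{-PP}_r)$ iff it is a local (weakly) efficient pair of (CVSO).*

*Proof.* Let $A$ be the set of all points $(\pi(y),x,\lambda_0(y),\psi(x),1/r)$, where $(x,y)\in\Gamma$, $r>0$, and one of the following holds:

- (A1) $\psi(x)>0$ and $(x,y)$ is $r$-stationary;
- (A2) $\psi(x)>0$ and $(x,y+r\psi(x)e)$ is a local weakly efficient pair of $(\sigma\text{-PP}_r)$;
- (A3) $(x,y)$ is a local weakly efficient pair of (CVSO), but not of $(\sigma\text{-PP}_r)$.

This set is definable. Let $E'_\sigma$ be its exceptional set from Lemma 3.4(i). Choose $\rho(\bar x,\bar y)<r_1<r_2<r_3<r_0$ and an open ball $U\ni\bar x$ such that

$$\xi(y-\bar y)+r_1\psi(x)\ge0\quad\text{for }(x,y)\in\Gamma,\ x\in U.\tag{3.8}$$

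We assert that

$$(\pi(\bar y),\bar x,\lambda_0(\bar y),0,\theta)\notin\operatorname{cl}A\quad\text{for all }\theta\in[0,1/r_3].\tag{3.9}$$

Suppose not. By Lemma 3.4(i) and (O2), such a point is the limit of a definable arc in the fibre of $A$ over $\pi(\bar y)$. Along the arc, write

$$x=x(\tau),\quad y=\bar y+\eta(\tau)e,\quad s(\tau)=\psi(x(\tau)),\quad r=r(\tau).$$

Then $x(\tau)\to\bar x$ and $\eta(\tau),s(\tau)\to0$ as $\tau\downarrow0$. For small $\tau$ these functions are $C^1$, $x(\tau)\in U$, $r(\tau)>r_2$, and one fixed alternative among (A1)–(A3) holds.

In cases (A1) and (A2) we have

$$\eta'(\tau)+r(\tau)s'(\tau)=0.\tag{3.10}$$

For (A1), apply Lemma 3.4(ii) to the arcs $(x,y)$ in $\Gamma$ and $(x,s)$ in $\operatorname{epi}\psi$. Since $\lambda(e)=1$, (3.7) yields $\langle x^*,x'\rangle=\eta'$ and $\langle x^*,x'\rangle=-rs'$. For (A2), local weak efficiency shows that $\tau$ is a local minimizer of $\tau'\mapsto\eta(\tau')+r(\tau)s(\tau')$.

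In both cases $s$ is positive, monotone near $0$, and tends to $0$, so $s'\ge0$. By (3.10), $(\eta+r_2s)'\le0$. Hence $\eta+r_2s\le0$, and so $\eta+r_1s<0$. This contradicts (3.8).

In case (A3) the arc is feasible, and every small $\tau$ is a local minimizer of $\eta$. Thus $\eta'=0$, and so $\eta=0$. By (3.8), $(x(\tau),\bar y)$ is then a local weakly efficient pair of $(\sigma\text{-PP}_{r(\tau)})$, contrary to (A3). This proves (3.9).

Since $[0,1/r_3]$ is compact, there is $\delta_1>0$ such that none of (A1)–(A3) holds when $r\ge r_3$ and

$$\|x-\bar x\|+\|y-\bar y\|+\psi(x)<\delta_1.\tag{3.11}$$

For $x\in U$, $r\ge r_0$ and $w=y+r\psi(x)e$, inequality (3.8) gives

$$(1-r_1/r_0)\,r\psi(x)\le(r-r_1)\psi(x)\le\xi(w-\bar y).$$

So the conditions of the theorem imply (3.11) if $\delta$ is small enough, uniformly in $r\ge r_0$.

The failure of (A1) gives (i). By the failure of (A2), a local (weakly) efficient pair $(x,w)$ of the penalty problem is feasible, and hence is such a pair of (CVSO).

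Conversely, let $(x,w)$ be a local (weakly) efficient pair of (CVSO), so that $w=y$. Since (A3) fails for $r_3$, all $(x',y')\in\Gamma$ with $x'$ infeasible and near $x$ satisfy

$$\xi(y'+r\psi(x')e-y)\ge(r-r_3)\psi(x')>0.$$

Thus $(x,w)$ is a local (weakly) efficient pair of $(\sigma\text{-PP}_r)$. □

## 4 Equivalence between Calmness and Two-Sided Exact Penalization

In this section, we take $U=X$ and assume that it is proper. This holds whenever (CVSO) has a weakly efficient pair. The set $B=p_X(H)$ is the boundary of $F(X_0)+C$, and it contains all weakly efficient values. Separability is not needed here.

**Definition 4.1.** (CVSO) is *uniformly $\sigma$-calm on* $S\subset B$ iff there are $M,\delta>0$ such that $\xi(y-p)+M\sigma(\|z\|)\ge0$ whenever $p\in S$, $0<\|z\|<\delta$ and $y\in F(X_z)$. A problem is *weakly externally stable* iff each of its values lies in $w+C$ for some weakly efficient value $w$.

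**Theorem 4.2.** *For nonempty $S\subset B$, the following statements are equivalent.*

(i) *(CVSO) is uniformly $\sigma$-calm on $S$, and for some $r'>0$*

$$m':=\inf\{\xi(y-p)+r'\psi(x):p\in S,\ (x,y)\in\Gamma\}>-\infty;$$

(ii) *$r^*:=\sup_{u\in\pi(S)}\rho_X(u)<\infty$.*

*In this case, for all $r>r^*$, (CVSO) and $(\sigma\text{-PP}_r)$ have the same (weakly) efficient pairs over $\pi(S)$. If $S=B$ and $(\sigma\text{-PP}_r)$ is weakly externally stable for all large $r$, then* (i) *and* (ii) *are also equivalent to*

(iii) *for all large $r$, every weakly efficient pair of $(\sigma\text{-PP}_r)$ is feasible.*

*Proof.* (i)⇒(ii) Let $p\in S$ and $(x,y)\in\Gamma$. If $\varphi(x)<\delta$, then $\xi(y-p)+M\psi(x)\ge0$, by (3.1) and the limit argument of Lemma 2.2. If $\varphi(x)\ge\delta$ and $r\ge r'$, then $\xi(y-p)+r\psi(x)\ge m'+(r-r')\sigma(\delta)$. Hence

$$r^*\le\max\{M,\ r'+|m'|/\sigma(\delta)\}.$$

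(ii)⇒(i) This follows from (3.2), since $\varphi\le\|z\|$ on $X_z$.

Lemma 3.1 gives the assertion on pairs, and hence (ii)⇒(iii) when $S=B$.

(iii)⇒(ii) Fix a large $r$. Every value $w$ of $(\sigma\text{-PP}_r)$ lies in $y'+C$ for some $y'\in F(X_0)$. Thus $\xi(w-p)\ge\xi(y'-p)\ge0$ for all $p\in B$, and $r^*\le r$. □

The following example shows that, for (iii), $B$ cannot be replaced by the set of weakly efficient values.

**Example 4.3.** Let $X=X_1=Z=\mathbb R$, $D=\mathbb R_+$, $Y=\mathbb R^2$, $C=\mathbb R^2_+$ and $e=(1,1)$. Let $F(x)=\{(x,-x)\}$, $G(x)=\{x^2\}$ and $\sigma(t)=t$. The only feasible value is $0$. Since $\xi(x,-x)\ge0$, statement (i) holds for $S=\{0\}$. Yet every $x$ with $|x|<1/(2r)$ minimizes a combination of $x+rx^2$ and $-x+rx^2$ with positive weights. So $(\sigma\text{-PP}_r)$ has infeasible efficient pairs for every $r$.

For compact problems, the absence of nearby infeasible solutions is by itself generically equivalent to calmness.

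**Theorem 4.4.** *Let $\Gamma$ be compact and $\psi$ lower semicontinuous. There is a meagre set $N\subset H$ such that, for every efficient value $\bar y$ of (CVSO) with $\pi(\bar y)\notin N$, the following statements are equivalent.*

(i) *(CVSO) is locally $\sigma$-calm at each of its pairs $(\bar x,\bar y)$ with value $\bar y$;*

(ii) *there is a neighbourhood of $\pi(\bar y)$ over which (CVSO) and $(\sigma\text{-PP}_r)$ have the same (weakly) efficient pairs for all large $r$;*

(iii) *there is a neighbourhood of $\bar y$ which, for all large $r$, contains no value of an infeasible weakly efficient pair of $(\sigma\text{-PP}_r)$.*

*If Assumption A holds and $\sigma$ is definable, then $N$ is definable and $\dim N\le\ell-2$.*

*Proof.* Let $N$ be the set of points at which $\rho_X$ is finite but not locally bounded. It is contained in $\bigcup_{k\ge1}\operatorname{bd}\{\rho_X\le k\}$, so it is meagre. In the definable case (O1) applies.

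Let $\bar u=\pi(\bar y)\notin N$, and note that $p_X(\bar u)=\bar y$. If $\rho_X(\bar u)<\infty$, all three statements hold by Lemmas 2.2 and 3.1.

Suppose that $\rho_X(\bar u)=\infty$. Let $(x_k,y_k)$ minimize $\xi(y-\bar y)+k\psi(x)$ on $\Gamma$, and put $w_k=y_k+k\psi(x_k)e$. The minimum is negative. Hence $(x_k,w_k)$ is an infeasible weakly efficient pair of $(\sigma\text{-PP}_k)$, and

$$0<k\psi(x_k)<-\xi(y_k-\bar y).\tag{4.1}$$

Pass to a subsequence with $(x_k,y_k)\to(\bar x,y')\in\Gamma$. By (4.1) and lower semicontinuity, $\psi(\bar x)=0$ and $y'\in\bar y-C$. Efficiency gives $y'=\bar y$. Then (4.1) yields $w_k\to\bar y$, so (ii) and (iii) fail. It also yields $\rho(\bar x,\bar y)=\infty$. Since (2.3) holds by compactness, (i) fails by Lemma 2.2. □

## 5 Sharpness of the Estimates for the Exceptional Set

In this section, we show that none of (a), (b), (c) in Theorem 3.2 can be improved.

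Let $\ell\ge2$, $Y=\mathbb R^\ell$, $C=\mathbb R^\ell_+$, $e=(1,\dots,1)$, $H=\{u:\sum_iu_i=0\}$, $Z=\mathbb R$ and $D=\mathbb R_+$. Then $\xi(u)=\max_iu_i\ge c\|u\|$ on $H$ for some $c>0$. Fix a linear functional $b$ of norm one on $H$.

Let $v:H\times[0,1]\to\mathbb R$ be $c$-Lipschitz in its first variable. Consider (CVSO) with $X=H\times\mathbb R$ and

$$X_1=H\times[0,1],\qquad F(u,t)=\{u+v(u,t)e\},\qquad G(u,t)=\{t\}.\tag{5.1}$$

We have $\xi(u'-u)+v(u',t)\ge v(u,t)$, with equality for $u'=u$. Hence every feasible pair $P_u=((u,0),u+v(u,0)e)$ is weakly efficient, and

$$\kappa(P_u)=\rho(P_u)=\max\Big\{0,\ \limsup_{t\downarrow0}\frac{v(u,0)-v(u,t)}{\sigma(t)}\Big\}.\tag{5.2}$$

Two-sided exactness at $P_{\bar u}$ from $r_0$ forces $\rho(P_u)\le r_0$ for $u$ near $\bar u$. So it fails wherever $u\mapsto\rho(P_u)$ is not locally bounded.

The next construction is a Moreau-type envelope built from a Bregman distance.

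**Theorem 5.1.** *Let $\sigma(t)=t$, and let $M:H\to[0,+\infty]$ be lower semicontinuous and finite on a dense set. Then there is a problem (5.1) with $v$ convex such that $\rho(P_u)=M(u)$ for all $u\in H$. It is semialgebraic if $M$ is.*

*Proof.* Put $g(u)=c\sqrt{1+\|u\|^2}$ and

$$v(u,t)=\sup\{g(a)+\langle\nabla g(a),u-a\rangle-M(a)t:\ a\in H,\ M(a)<\infty\}.$$

This function is convex, bounded above by $g(u)$, and $c$-Lipschitz in $u$. It is semialgebraic if $M$ is. By density, $v(u,0)=g(u)$.

With $\Delta(u,a)=g(u)-g(a)-\langle\nabla g(a),u-a\rangle\ge0$, we have for $t>0$

$$\frac{v(u,0)-v(u,t)}t=\inf_{a\in H}\Big\{\frac{\Delta(u,a)}t+M(a)\Big\}\le M(u).$$

Let $\mu<M(u)$, and choose $\varepsilon>0$ such that $M(a)>\mu$ for $\|a-u\|<\varepsilon$. For a unit vector $d$ and $\tau>0$, the derivative of $\tau\mapsto\Delta(u,u+\tau d)$ is $\tau\langle\nabla^2g(u+\tau d)d,d\rangle>0$. So on $\{a:\|a-u\|\ge\varepsilon\}$ the function $\Delta(u,\cdot)$ is at least its minimum $\gamma>0$ on the sphere $\|a-u\|=\varepsilon$.

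The infimum above is therefore at least $\min\{\mu,\gamma/t\}$. It follows that it tends to $M(u)$ as $t\downarrow0$, and (5.2) applies. □

**Corollary 5.2.** *Let $\sigma(t)=t$.*

(i) *For every meagre $N\subset H$, including those of full Lebesgue measure, there is a convex problem (5.1) that is locally $\sigma$-calm at $P_u$ for all $u\in N$, while two-sided exactness holds at no pair.*

(ii) *There is a convex semialgebraic problem (5.1) that is locally $\sigma$-calm at every $P_u$, while two-sided exactness fails for all $u$ in the $(\ell-2)$-dimensional space $\ker b$.*

*Proof.* (i) Cover $N$ and a countable dense set by increasing closed nowhere dense sets $K_k$, $k\ge1$. Take $M(u)=\inf\{k:u\in K_k\}$. This function is lower semicontinuous and unbounded on every nonempty open set.

(ii) Take $M=0$ on $\ker b$ and $M=1/|b|$ elsewhere. □

Thus (a) and (b) are sharp. The next proposition is the converse of (c).

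**Proposition 5.3.** *Every o-minimal structure that is not polynomially bounded defines a problem (5.1) with the following property. For every $\bar u\in H$ there is a power function $\sigma$ such that the problem is locally $\sigma$-calm at $P_{\bar u}$, but the penalty is not two-sidedly exact there.*

*Proof.* Put $\alpha(u)=2+b(u)/\sqrt{1+b(u)^2}$ and $v(u,t)=-ct^{\alpha(u)}$. By (O5), $v$ is definable. It is $c$-Lipschitz in $u$, because $\alpha$ is $1$-Lipschitz and $t^\beta|\ln t|\le1$ for $\beta\ge1$ and $0<t\le1$.

Take $\sigma(t)=t^{\alpha(\bar u)}$. By (5.2), $\rho(P_{\bar u})=c$, whereas $\rho(P_u)=\infty$ whenever $b(u)<b(\bar u)$. □

Finally, the exceptional set in Theorem 3.5 is needed even for a linear objective under a global error bound.

**Example 5.4.** Let $X_1=H\times\mathbb R$, $\sigma(t)=t$, $F(u,s)=\{u\}$ and $G(u,s)=\{\varphi(u,s)\}$, where

$$\varphi(u,s)=\min\{|s|,\ |s-2b(u)^2|+b(u)^2\}.$$

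Then $X_0=H\times\{0\}$ and $d(x,X_0)\le2\varphi(x)$. Every feasible pair is efficient and has threshold $0$.

Let $0<|b(u)|<c/(2r)$ and $x=(u,2b(u)^2)$. For $x'=(u',s')\neq x$ near $x$, the penalized values $w$ at $x$ and $w'$ at $x'$ satisfy

$$\xi(w'-w)\ge\big(c-r|b(u')+b(u)|\big)\|u'-u\|+r|s'-2b(u')^2|>0.$$

So $(x,w)$ is an infeasible local efficient pair of $(\sigma\text{-PP}_r)$. For each $r$, such pairs accumulate at every feasible pair over $\ker b$. Hence $E'_\sigma$ must contain $\ker b$, which has dimension $\ell-2$.
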